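\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corol}[thm]{Corollary}

\newcommand{\B}{\mathbf{B}}
\newcommand{\cB}{\bar{\mathbf{B}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bb}{\mathfrak{b}}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dist}{dist}

\title{Generation of Clarke cones by uniform tangent sets\\ and Lagrange multiplier rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Uniform tangent sets originate in \cite{KR17}, and by \cite{BRV} every separable Clarke tangent cone is generated by such a set. We determine how far this extends. In a dual Banach space, or in a space with a fundamental biorthogonal system, all Clarke tangent cones are so generated if and only if the density of the space is less than the bounding number $\bb$. For arbitrary Banach spaces this equivalence is independent of ZFC, and it is consistent that the property characterizes separability. The same threshold governs the passage from the multipliers of \cite{BRV} to Clarke multipliers.
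\end{abstract}

\section{Introduction}

Krastanov and Ribarska \cite{KR17} introduced uniform tangent sets in order to prove nonseparation theorems and optimality conditions in infinite dimensions. Bivas, Ribarska and Valkov \cite{BRV} showed that every such set lies in the Clarke tangent cone, and extended the Lagrange multiplier rule of \cite{KR17}. The multipliers in this rule depend on the chosen uniform tangent sets. They are Clarke normals when these sets generate the Clarke cones. So a basic question about the theory is whether it sees the whole Clarke cone: \emph{is every Clarke tangent cone generated by a uniform tangent set?}

The answer is positive for convex sets (\cite{KR17}, cf.\ Proposition 2.4 in \cite{BKR}), for separable cones (Lemma 2.9 in \cite{BRV}) and for epi-Lipschitz sets (Lemma 2.10 in \cite{BKR}). Elsewhere generation appears as a hypothesis, as in Proposition 3.14 of \cite{BKR}. We know of no earlier counterexample. Here we answer the question, and the answer turns out to depend on a cardinal invariant of the continuum, the bounding number $\bb$.

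In Section 2 it is shown that every Clarke cone of density less than $\bb$ is generated by a uniform tangent set. This bound is exact in every dual space and in every space with a fundamental biorthogonal system: from density $\bb$ on, generation fails for a Lipschitz hypersurface. In particular, the question is undecidable for the Hilbert space $\ell_2(\omega_1)$. Generation also fails for an explicit pointwise control constraint in $L^\infty$, while it holds for subsmooth sets in every Banach space.

Section 3 deals with Banach spaces having no additional structure. We prove that in a model of Dow and Stepr\=ans \cite{DS} generation fails in \emph{every} nonseparable Banach space. In that model the lemma of \cite{BRV} characterizes separability. In another model we find a space of density $\bb$ in which generation always holds. Hence the structural assumptions of Section 2 cannot simply be dropped in ZFC.

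Section 4 gives a multiplier rule with Clarke normals which needs no generating sets. It also shows that multipliers for all uniform tangent sets yield a Clarke multiplier below density $\bb$, and need not do so from $\bb$ on.

\section{Uniform tangent sets}

All Banach spaces are real. We write $\B$ and $\cB$ for the open and the closed unit ball, $d_S$ for the distance to $S$, and $\dens C$ for the least cardinality of a dense subset of $C$. The product $X\times\R$ carries the maximum norm. Consistency statements are relative to the consistency of ZFC.

We state the definition of \cite{KR17} in the equivalent form given by Theorem 2.3 of \cite{BRV}.

\begin{definition}\label{uts}
Let $S$ be a closed subset of a Banach space $X$ and $x_0\in S$. A bounded set $D$ is a uniform tangent set to $S$ at $x_0$ if for every $\varepsilon>0$ there are $\delta,\lambda>0$ such that
$$S\cap(x+t(v+\varepsilon\cB))\neq\emptyset\quad\text{for all } v\in D,\ x\in S\cap(x_0+\delta\cB),\ t\in[0,\lambda].$$
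The Clarke tangent cone $\hat T_S(x_0)$ consists of all $v$ for which $\{v\}$ is such a set.
\end{definition}

\begin{definition}
A set $D$ generates the closure of $\{\alpha v:\alpha>0,\ v\in D\}$. We call $S$ uniformly generated at $x_0$ if $\hat T_S(x_0)$ is generated by a uniform tangent set to $S$ at $x_0$. The space $X$ has the generation property if each closed subset of $X$ is uniformly generated at each of its points.
\end{definition}

These notions do not change under an equivalent renorming.

A family $H\subset\N^\N$ is \emph{unbounded} if for every $g\in\N^\N$ some $h\in H$ satisfies $h(j)>g(j)$ for infinitely many $j$. The least cardinality of such a family is denoted by $\bb$. One has $\omega_1\le\bb\le\mathfrak c$, where $\mathfrak c$ is the cardinality of the continuum, and both $\bb=\omega_1$ and $\bb>\omega_1$ are consistent (cf.\ \cite{Bl}). A biorthogonal system is \emph{fundamental} if its vectors span a dense subspace. Every weakly compactly generated space has such a system (cf.\ \cite{HMVZ}).

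The principal result of this section follows. Its first part combines the rescaling used in Lemma 2.9 of \cite{BRV} with a domination argument, of the kind which gives separable quotients of spaces of density less than $\bb$ in \cite{SSR}.

\begin{thm}\label{main}
Let $X$ be a Banach space.
\begin{enumerate}[(i)]
\item If $S\subset X$ is closed, $x_0\in S$ and $\dens\hat T_S(x_0)<\bb$, then $S$ is uniformly generated at $x_0$.
\item Let $X$ have a biorthogonal system of cardinality $\bb$. Then $X$ is isomorphic to a product $Y\times\R$ in which the graph of some Lipschitz function $F:Y\to\R$ with $F(0)=0$ is not uniformly generated at the origin. Moreover, $F$ is Fr\'echet differentiable at $0$.
\item Let $X$ be a dual space or have a fundamental biorthogonal system. Then $X$ has the generation property if and only if $\dens X<\bb$.
\end{enumerate}
\end{thm}

The proof rests on a correspondence between closed sets and sequences of sublinear functionals.

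\begin{definition}
A gauge on $X$ is a sequence $p=(p_k)$ of sublinear functionals with $\|\cdot\|\ge p_1\ge p_2\ge\dots\ge0$. We put $T(p):=\{v:p_k(v)\to0\}$. A bounded set $D$ is $p$-uniform if $p_k\to0$ uniformly on $D$. The gauge is uniformly generated if some $p$-uniform set generates $T(p)$.
\end{definition}

Each $p_k$ is $1$-Lipschitz, so $T(p)$ is a closed convex cone and its compact subsets are $p$-uniform. Moduli similar to those in the next lemma appear in Lemma 3.2 of \cite{EM}; we need a sublinear version.

\begin{lem}\label{togauge}
Let $S\subset X$ be closed and $x_0\in S$. The formula
\begin{equation}\label{pk}
p_k(v):=\sup\left\{\frac{(d_S(x+tv)-d_S(x))^+}{t}:\ t>0,\ \ x,\,x+tv\in x_0+\tfrac1k\B\right\}
\end{equation}
defines a gauge, and the $p$-uniform sets are exactly the uniform tangent sets to $S$ at $x_0$. In particular, $T(p)=\hat T_S(x_0)$.
\end{lem}

\begin{proof}
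Of the properties of a gauge, only subadditivity needs proof. Let the segment from $x$ to $x+t(v+w)$ lie in the open ball $x_0+\frac1k\B$. For large $n$ its ends are joined inside this ball by $2n$ steps equal alternately to $tv/n$ and $tw/n$. Adding the increments of $d_S$ gives $p_k(v+w)\le p_k(v)+p_k(w)$.

If $D$ is bounded and $p_k<\varepsilon$ on $D$, then $d_S(x+tv)<\varepsilon t$ for $x\in S$ near $x_0$ and small $t>0$, uniformly in $v\in D$. So $p$-uniform sets are uniform tangent sets.

Conversely, let $D,\varepsilon,\delta,\lambda$ be as in Definition \ref{uts}, let $2/k<\delta$ and $x\in x_0+\frac1k\B$. For $v\in D$, $t\in[0,\lambda]$ and $z\in S$ with $\|z-x\|<1/k$ we have $d_S(x+tv)\le\|x-z\|+\varepsilon t$. Hence $d_S(x+tv)\le d_S(x)+\varepsilon t$. Subdividing longer segments, we get $p_k\le\varepsilon$ on $D$.
\end{proof}

With one more dimension, every gauge comes from a closed set. Let $p$ be a gauge on a Banach space $Y$ and let $u\in Y$ be a unit vector. Put $u_k:=4^{-k}u$, $r_k:=4^{-k}/2$ and
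$$b_k(y):=\frac{r_k-\|y-u_k\|}{k}-p_k(y-u_k),\qquad F:=\sup_k b_k^+,$$
$$S_p:=\{(y,s)\in Y\times\R:\ 0\le s\le F(y)\}.$$

\begin{lem}\label{toset}
The function $F$ is Lipschitz, $F(0)=0$, $F(y)=o(\|y\|)$, and
\begin{equation}\label{Fest}
F(y+tv)\ge F(y)-t\left(p_k(v)+\|v\|/k\right)\quad\text{for } y\in r_k\B,\ v\in Y,\ t\ge0.
\end{equation}
Moreover:
\begin{enumerate}[(a)]
\item If a closed set $S\subset S_p$ contains all the points $(u_k,F(u_k))$, then every uniform tangent set to $S$ at the origin has the form $D\times\{0\}$, where $D$ is $p$-uniform.
\item Every set of this form is a uniform tangent set to $S_p$ at the origin. If all $p_k$ are seminorms, it is also a uniform tangent set to the graph of $F$.
\end{enumerate}
\end{lem}

\begin{proof}
Each $b_n$ is $2$-Lipschitz. If $b_n(y)>0$, then $r_n<\|y\|<3r_n$. These annuli are disjoint, so in this case $F(y)=b_n(y)\le\|y\|/n$. This gives the first three assertions. Inequality \eqref{Fest} is trivial if $F(y)=0$. Otherwise $F(y)=b_n(y)$ for some $n>k$, and \eqref{Fest} follows from
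$$b_n(y+tv)\ge b_n(y)-t(p_n(v)+\|v\|/n).$$

(a) The origin lies in $S$, since $S$ is closed. As $F(y)=o(\|y\|)$, every Clarke tangent vector there has last coordinate $0$. Let $D\times\{0\}$ be a uniform tangent set and let $\delta$ correspond to $\varepsilon$. Take $k$ so large that $\|(u_k,F(u_k))\|\le\delta$, and let $v\in D$. For small $t>0$ there are $w\in v+\varepsilon\cB$ and $\tau\in[-\varepsilon,\varepsilon]$ with
$$r_k/k+t\tau\le F(u_k+tw)=b_k(u_k+tw)\le r_k/k-tp_k(w).$$
Thus $p_k(w)\le\varepsilon$ and $p_k(v)\le2\varepsilon$.

(b) Let $(y,s)\in S_p$ and $y\in r_k\B$. The point $(y+tv,\min\{s,F(y+tv)\})$ belongs to $S_p$. By \eqref{Fest} it is within $t(p_k(v)+\|v\|/k)$ of $(y,s)+t(v,0)$, which proves the first claim. For seminorms we apply \eqref{Fest} in both directions and obtain
\begin{equation}\label{Fsym}
|F(y+tv)-F(y)|\le t\left(p_k(v)+\|v\|/k\right)\quad\text{for } y,\,y+tv\in r_k\B,\ t\ge0.
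\end{equation}
The second claim follows.
\end{proof}

The next two lemmas show where $\bb$ comes from.

\begin{lem}\label{union}
Let $p$ be a gauge and let $(D_i)_{i\in I}$, $|I|<\bb$, be $p$-uniform sets. Then $\bigcup_i c_iD_i$ is $p$-uniform for some $c_i>0$. In particular, $p$ is uniformly generated if $\dens T(p)<\bb$.
\end{lem}

\begin{proof}
We may assume that $D_i\subset\cB$. Choose $h_i\in\N^\N$ with $p_{h_i(j)}\le2^{-j}$ on $D_i$. Since $|I|<\bb$, there are $g\in\N^\N$ and integers $n_i\in\N$ such that $h_i(j)\le g(j)$ for $j\ge n_i$. Put $c_i:=2^{-n_i}$. Then $p_{g(j)}\le2^{-j}$ on $c_iD_i$ for every $j$. For $j\ge n_i$ this follows from monotonicity, and for $j<n_i$ from $p_k\le\|\cdot\|$. For the last assertion, take as $D_i$ the singletons of a dense subset of $T(p)$.
\end{proof}

\begin{definition}
A family $(y_\alpha,f_\alpha)_{\alpha\in\Gamma}$ in $Y\times Y^*$ is a sparse system if $\|f_\alpha\|\le1$, $f_\alpha(y_\alpha)>0$, and the set $\{\beta:f_\beta(y_\alpha)\ge\varepsilon\}$ is finite for all $\alpha\in\Gamma$ and $\varepsilon>0$.
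\end{definition}

After normalization, every biorthogonal system is sparse.

\begin{lem}\label{sparse}
If $Y$ has a sparse system of cardinality $\bb$, then some gauge on $Y$ is not uniformly generated. If the system is biorthogonal, the gauge can be chosen to consist of seminorms.
\end{lem}

\begin{proof}
Let $(h_\alpha)_{\alpha\in\Gamma}$ be an unbounded family of strictly increasing functions. The numbers $w_\alpha(k):=\max\{2^{-j}:h_\alpha(j)>k\}$ decrease to $0$ as $k\to\infty$. Put
$$p_k(y):=\sup_{\alpha\in\Gamma}w_\alpha(k)f_\alpha(y)^+ .$$
This is a gauge, and sparseness gives $y_\alpha\in T(p)$ for every $\alpha$.

Let $D$ be $p$-uniform. Choose $g\in\N^\N$ with $p_{g(j)}\le4^{-j}$ on $D$, and then $\alpha$ with $h_\alpha(j)>g(j)$ for infinitely many $j$. For these $j$ we have $w_\alpha(g(j))\ge2^{-j}$, hence $f_\alpha\le2^{-j}$ on $D$. So $f_\alpha\le0$ on $D$, and the cone generated by $D$ misses $y_\alpha$.

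For a biorthogonal system we use instead
\begin{equation}\label{semi}
p_k(y):=\sup_{\alpha\in\Gamma}w_\alpha(k)|f_\alpha(y)| .
\end{equation}
Again all $y_\alpha$ lie in $T(p)$, and the same argument shows that each $p$-uniform set is annihilated by some $f_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Lemmas \ref{togauge} and \ref{union}.

For (ii), remove one pair $(e,e^*)$ from the system and put $Y:=\ker e^*$. Then $X=Y\oplus\R e$, and the remaining pairs form a biorthogonal system of cardinality $\bb$ in $Y$. Apply Lemma \ref{toset} to the gauge \eqref{semi}.

For (iii) it remains to find a biorthogonal system of cardinality $\bb$ when $\dens X\ge\bb$. A fundamental system then has at least $\dens X$ elements. So let $X=Z^*$. If $Z$ is an Asplund space, then $Z^*$ has a Markushevich basis, which is a fundamental biorthogonal system (\cite{FG}, cf.\ \cite{HMVZ}). Otherwise $Z$ has a separable subspace $Z_0$ with nonseparable dual. Such a dual has a biorthogonal system of cardinality $\mathfrak c$ (\cite{St}, \cite{GT}), and this system lifts to $Z^*$ through the quotient map $Z^*\to Z_0^*$.
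\end{proof}

\begin{corol}
The spaces $\ell_2(\mathfrak c)$, $\ell_\infty$, $L^\infty[0,1]$ and $C[0,1]^*$ do not have the generation property. The space $\ell_2(\omega_1)$ has it if and only if $\bb>\omega_1$.
\end{corol}

The graph of a real-valued Lipschitz function is compactly epi-Lipschitz in the sense of \cite{BS}, with a vertical segment as the compact set. So Lemma 2.10 of \cite{BKR} does not extend from epi-Lipschitz to compactly epi-Lipschitz sets. In $L^\infty$ the failure occurs already for the usual constraints of optimal control.

\begin{prop}
There is a compact Lipschitz arc $U\subset\R^2$ such that
$$S:=\{x\in L^\infty([0,1],\R^2):\ x(\tau)\in U\text{ for a.e. }\tau\}$$
is not uniformly generated at one of its points.
\end{prop}

\begin{proof}
We use the maximum norm in $\R^2$. For $j,m\in\N$ put
$$J_{j,m}:=\left(2^{-j}(1+4^{-m}),\,2^{-j}(1+2\cdot4^{-m})\right),\qquad s_{j,m}:=2^{-j}\left(1+\tfrac34\,4^{-m}\right).$$
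These intervals are disjoint. Let $U$ be the graph of a Lipschitz function $\gamma$ on $[0,1]$ with $\gamma'=2^{-j}$ on each $J_{j,m}$ and $\gamma'=0$ almost everywhere else. Then $|\gamma'(s)|\le s$, and $\gamma$ is constant near each $s_{j,m}$. Split $[0,1]$ into sets $I_{j,m}$ of positive measure and let $x_0:=(s_{j,m},\gamma(s_{j,m}))$ on $I_{j,m}$.

Let $D$ be a uniform tangent set to $S$ at $x_0$. Every $v=(v_1,v_2)\in D$ has $v_2=0$, because $U$ is horizontal near each value of $x_0$. Fix $j$, let $\delta$ correspond to $\varepsilon:=1/(j(2^j+1))$ and choose $m=m(j)$ with $4^{-m}<\delta$. Replace $x_0$ on $I_{j,m}$ by the point of $U$ above the midpoint of $J_{j,m}$. The new element of $S$ is within $\delta$ of $x_0$. Definition \ref{uts}, applied at this element with small $t$, gives for each $v\in D$ some $w\in v+\varepsilon\cB$ with $w_2=2^{-j}w_1$ on $I_{j,m}$. Therefore $|v_1|\le(2^j+1)\varepsilon=1/j$ on $I_{j,m(j)}$. It follows that $\|v\|_{L^\infty(I_{j,m(j)})}\to0$ for every $v$ in the cone generated by $D$.

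This cone does not contain the function $\bar v$ equal to $(1,0)$ on $I:=\bigcup_jI_{j,m(j)}$ and to $0$ elsewhere. However, $\bar v\in\hat T_S(x_0)$. Indeed, $s_{j,m(j)}\to0$. So for every $\varepsilon>0$ there is $\delta\in(0,1/8)$ such that $|\gamma'|\le\varepsilon$ within distance $2\delta$ of each point $s_{j,m(j)}$. Let $x\in S\cap(x_0+\delta\cB)$ and $t\in[0,\delta]$. Replacing $x$ on $I$ by $(x_1+t,\gamma(x_1+t))$, we obtain a point of $S\cap(x+t(\bar v+\varepsilon\cB))$.
\end{proof}

On the other hand, a mild regularity of the set removes all restrictions on the space. A closed set $S$ is \emph{subsmooth} at $x_0$ (see \cite{ADT}) if for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that $\langle\xi,y-x\rangle\le\varepsilon\|y-x\|$ whenever $x,y\in S\cap(x_0+\delta(\varepsilon)\cB)$ and $\xi$ is a Clarke normal to $S$ at $x$ with $\|\xi\|\le1$. By the Hahn--Banach theorem this means that
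$$\dist(y-x,\hat T_S(x))\le\varepsilon\|y-x\|$$
for these $x$ and $y$. Convex sets and $C^1$ submanifolds are examples.

\begin{thm}
A closed subset $S$ of a Banach space is uniformly generated at every point $x_0$ at which it is subsmooth.
\end{thm}

\begin{proof}
Let $x_0=0$. The proof of Theorem 2.3 in \cite{BRV} establishes the following for fixed $\varepsilon\in(0,1)$, $\rho>0$ and $\|w\|\le M$. Suppose that for each $x\in S\cap\rho\cB$ the set $S\cap(x+t(w+\varepsilon\cB))$ is nonempty for some arbitrarily small $t>0$. Then it is nonempty for all $x\in S\cap\frac\rho2\cB$ and $0\le t\le\rho/(2M+2)$.

For $j\ge3$ choose $t_j>0$ with $2t_j\le\delta(2^{-j})$ and $t_{j+1}\le2^{-j}t_j/6$. Put $E_j:=\{w\in2\cB:t_jw\in S\}$. If $w\in E_j$, $x\in S$ and $\|x\|\le2^{-j}t_j$, then
$$\dist(w,\hat T_S(x))\le\frac{\|x\|+2^{-j}\|t_jw-x\|}{t_j}<2^{2-j}.$$
By the quoted statement,
\begin{equation}\label{step}
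S\cap(x+t(w+2^{2-j}\cB))\neq\emptyset\quad\text{for } w\in E_j,\ x\in S\cap t_{j+1}\cB,\ t\in[0,t_{j+1}].
\end{equation}
Consequently each
$$D_n:=\{w\in2\cB:\ \dist(w,E_j)\le2^{3-j}\text{ for all }j\ge n\},\qquad n\ge3,$$
is a uniform tangent set.

Let $v\in\hat T_S(0)\cap\cB$ and $\eta\in(0,1/2)$. For large $n$ we have $2^{3-n}<\eta$ and there is $w_n\in E_n$ with $\|w_n-v\|\le\eta$. Using \eqref{step} with $x=0$ and $t=t_{j+1}$, choose successively $w_{j+1}$, $j\ge n$, with $t_{j+1}w_{j+1}\in S$ and $\|w_{j+1}-w_j\|\le2^{2-j}$. All these vectors stay in $v+2\eta\cB\subset2\cB$, so $w_j\in E_j$ at each step. Their limit lies in $D_n\cap(v+2\eta\cB)$. Thus $\bigcup_nD_n$ generates $\hat T_S(0)$, and Lemmas \ref{togauge} and \ref{union} finish the proof.
\end{proof}

\section{Generation in arbitrary Banach spaces}

A nonseparable Banach space may consistently have no uncountable biorthogonal system, so the general case needs other arguments.

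An infinite set $A$ in a topological space \emph{converges} to $x$ if each neighbourhood of $x$ contains all but finitely many points of $A$. The space is \emph{Fr\'echet} if each point in the closure of a set is the limit of a sequence from that set. It is an \emph{$\alpha_1$-space} if, whenever countably infinite sets $A_1,A_2,\dots$ converge to $x$, there is a set $A$ converging to $x$ with every $A_j\setminus A$ finite. Dow and Stepr\=ans \cite{DS} proved the consistency of the statement
\begin{center}
(DS)\quad every countable regular Fr\'echet $\alpha_1$-space is first countable.
\end{center}

\begin{thm}\label{indep}
\begin{enumerate}[(i)]
\item Assume (DS). Then $\bb=\omega_1$, and a Banach space has the generation property if and only if it is separable.
\item It is consistent that $\bb=\omega_1$ and some Banach space of density $\omega_1$ has the generation property.
\end{enumerate}
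\end{thm}

For (i) we first study spaces to which Lemma \ref{sparse} cannot be applied. A set $N\subset\cB_{Y^*}$ is \emph{norming} if $\sup_{f\in N}|f(\cdot)|$ is an equivalent norm on $Y$. \emph{Convex blocks} of a sequence $(f_i)$ are vectors $g_r\in\mathrm{co}\{f_i:i\in I_r\}$, where $I_r\subset\N$ are finite and $\max I_r<\min I_{r+1}$. We say that $Y$ has the \emph{block property} if every sequence in $\cB_{Y^*}$ has a weak$^*$ convergent sequence of convex blocks.

\begin{lem}\label{norming}
A Banach space $Y$ without uncountable sparse systems has a countable norming set.
\end{lem}

\begin{proof}
Suppose that $Y$ has no countable norming set. Fix $e\in Y$ and $e^*\in Y^*$ with $e^*(e)=1$. Then $Y_0:=\ker e^*$ has no countable norming set either. We construct $y_\alpha\in Y_0$ and $g_\alpha\in\cB_{Y_0^*}$, $\alpha<\omega_1$, with $g_\alpha(y_\alpha)>1$ and $|g_\beta(y_\alpha)|\le1$ for $\beta\ne\alpha$.

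At step $\alpha$ let $L$ be the closed span of $\{y_\beta:\beta<\alpha\}$ and $q:=\sup_{\beta<\alpha}|g_\beta|$, with $q=0$ for $\alpha=0$. Since $L$ is separable, there is a seminorm $q'$ on $Y_0$ which equals the norm on $L$ and is the supremum of the moduli of countably many unit functionals. For $y\in Y_0$ and $z\in L$ we have $\|y\|\le\|y-z\|+q'(z)\le2\|y-z\|+q'(y)$. Hence
$$\|y\|\le2\dist(y,L)+q'(y).$$
So $\dist(\cdot,L)\le q$ cannot hold on all of $Y_0$. After scaling, we find $y_\alpha$ with $q(y_\alpha)\le1<\dist(y_\alpha,L)$. Take $g_\alpha\in\cB_{Y_0^*}$ vanishing on $L$ with $g_\alpha(y_\alpha)>1$.

Extend each $g_\alpha$ to $Y$ by $g_\alpha(e):=0$. For a small constant $c>0$ the pairs $(y_\alpha+e,\,c(g_\alpha-e^*))$ form an uncountable sparse system.
\end{proof}

The connection between convex blocks and nonseparable measures is due to Haydon, Levy and Odell \cite{HLO}. The recursion in the next proof follows the dichotomy of Krupski and Plebanek \cite{KP}.

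\begin{lem}\label{blocks}
A Banach space $Y$ without uncountable sparse systems has the block property.
\end{lem}

\begin{proof}
Let $K:=(\cB_{Y^*},w^*)$ and regard $Y$ as a subspace of $C(K)$. Suppose that $(f_i)\subset K$ has no weak$^*$ convergent convex blocks. The set
$$M:=\bigcap_n\overline{\mathrm{co}}^{\,w^*}\{\delta_{f_i}:i\ge n\}$$
is a nonempty compact convex set of probability measures on $K$.

No $\mu\in M$ is determined within $M$ by the integrals of countably many continuous functions. Otherwise choose convex blocks of $(\delta_{f_i})$ whose integrals of these functions tend to those of $\mu$. All their cluster points lie in $M$ and hence equal $\mu$. So the blocks converge to $\mu$, and their restrictions to $Y$ are weak$^*$ convergent convex blocks of $(f_i)$.

We define $u_\alpha\in C(K)$ and decreasing nonempty sets $M_\alpha\subset M$, $\alpha<\omega_1$. Each $M_\alpha$ is obtained from $M$ by prescribing the integrals of countably many continuous functions, including all $u_\beta$ with $\beta<\alpha$. We start with $M_0:=M$ and take intersections at limit steps. Given $M_\alpha$, the preceding paragraph provides two different measures $\nu,\nu'\in M_\alpha$. Choose $u_\alpha$ with $\int u_\alpha\,d(\nu-\nu')=2$. For $\beta<\alpha$,
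$$2=\int(u_\alpha-u_\beta)\,d(\nu-\nu')\le\int|u_\alpha-u_\beta|\,d(\nu+\nu').$$
Let $M_{\alpha+1}$ consist of the measures in $M_\alpha$ which agree with $(\nu+\nu')/2$ on $u_\alpha$ and on all $|u_\alpha-u_\beta|$, $\beta<\alpha$.

By compactness there is $\mu\in\bigcap_\alpha M_\alpha$. The functions $u_\alpha$ are $1$-separated in $L^1(\mu)$. It follows that the closure $H$ of the image of $Y$ in $L^2(\mu)$ is nonseparable. Indeed, otherwise all elements of $Y$ would be measurable, up to null sets, with respect to one countably generated $\sigma$-algebra. By the Stone--Weierstrass theorem so would be all elements of $C(K)$, and $C(K)$ would be separable in $L^1(\mu)$.

Let $(e_\gamma)$ be an orthonormal basis of $H$. The functionals $g_\gamma(y):=\int ye_\gamma\,d\mu$ are nonzero and have norm at most $1$. Choose $y_\gamma$ with $g_\gamma(y_\gamma)>0$. By Bessel's inequality, $(y_\gamma,g_\gamma)$ is an uncountable sparse system.
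\end{proof}

The next lemma is the key step. It uses generation twice, first to verify the property $\alpha_1$ and then to exploit first countability. The use of differences of convex blocks at its end is adapted from the work of Bourgain and Diestel on limited sets \cite{BD}.

\begin{lem}\label{key}
Assume (DS). Let $Y$ be a Banach space with a countable norming set and with the block property. If every gauge on $Y$ is uniformly generated, then $Y$ is separable.
\end{lem}

\begin{proof}
Let $Q\subset\cB_{Y^*}$ be a countable symmetric norming set, closed under rational convex combinations. By the bipolar theorem its weak$^*$ closure contains a ball centered at $0$. Call $A\subset Q$ \emph{null} if $\{f\in A:|f(y)|\ge\varepsilon\}$ is finite for all $y\in Y$ and $\varepsilon>0$.

Declare $W\subset Q$ open if either $0\notin W$, or $A\setminus W$ is finite for every null set $A$. This is a regular Hausdorff topology in which all nonzero points are isolated. The sets $\{f\in Q:|f(y)|<\varepsilon\}$ are open, so an infinite set converges to $0$ exactly when it is null. If $0\in\overline E\setminus E$, then $Q\setminus E$ is not open, so $E$ has an infinite null subset. Thus $Q$ is a Fr\'echet space.

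We check that $Q$ is an $\alpha_1$-space. Let $A_j=\{g_{j,m}:m\in\N\}$ be infinite null sets, enumerated without repetitions. The gauge
$$p_k(y):=\sup_j\,\sup_{m\ge k}2^{-j}|g_{j,m}(y)|$$
satisfies $T(p)=Y$. Let $D'$ be a $p$-uniform set generating $Y$, and choose $m_j$ with $p_{m_j}\le4^{-j}$ on $D'$. Then $|g_{j,m}|\le2^{-j}$ on $D'$ for $m\ge m_j$. Put $A:=\{g_{j,m}:j\in\N,\ m\ge m_j\}$. The vectors $y$ with $(f(y))_{f\in A}\in c_0(A)$ form a closed subspace. It contains $D'$, so it equals $Y$. Hence $A$ is null, as required.

By (DS) the point $0$ has a decreasing neighbourhood base $(W_k)$. The gauge $q_k(y):=\sup_{f\in W_k}|f(y)|$ satisfies $T(q)=Y$. Let $D$ be a $q$-uniform set generating $Y$. A weak$^*$ null sequence in $Q$ has null range and takes each nonzero value finitely often. So it lies eventually in each $W_k$. Therefore
\begin{equation}\label{lim}
\text{every weak$^*$ null sequence in $Q$ tends to $0$ uniformly on $D-D$.}
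\end{equation}

We claim that a sequence $(v_n)\subset D-D$ which tends to $0$ pointwise on $Q$ is weakly null. If not, after passing to a subsequence there are $\theta>0$ and $f$ in the weak$^*$ closure of $Q$ with $f(v_n)>2\theta$ for all $n$. Choose alternately $n_1,f_1,n_2,f_2,\dots$, with $n_1<n_2<\dots$ and $f_i\in Q$, so that
$$f_i(v_{n_l})>2\theta\ \text{ for } l\le i,\qquad|f_i(v_{n_l})|<\theta\ \text{ for } l>i.$$
Here $f_i$ is obtained by approximating $f$ on $v_{n_1},\dots,v_{n_i}$, and $n_{i+1}$ is then taken large enough. Let $(g_r)$ be weak$^*$ convergent convex blocks of $(f_i)$, with index sets $I_r$. By perturbations tending to $0$ in norm we make their coefficients rational. Then $(g_{r+1}-g_r)/2$ is a weak$^*$ null sequence in $Q$. But for $l:=\min I_{r+1}$ we have $(g_{r+1}-g_r)(v_{n_l})>\theta$. This contradicts \eqref{lim} and proves the claim.

The topology of pointwise convergence on $Q$ is second countable. Let $D_0$ be a countable dense subset of $D$ in this topology. By the claim, each point of $D$ is the weak limit of a sequence from $D_0$. So $D$ lies in the closed span of $D_0$. As $D$ generates $Y$, the space $Y$ is separable.
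\end{proof}

\begin{proof}[Proof of Theorem \ref{indep}]
(i) That (DS) implies $\bb=\omega_1$ is known, and it also follows from Lemma \ref{key}. Take $Z\subset(0,1]$ of cardinality $\omega_1$ and let $Y_1$ be the closed span of the functions $\mathbf 1_{[0,z)}$, $z\in Z$, in the supremum norm on $[0,1)$. Then $\dens Y_1=\omega_1$, and the evaluations at rational points are norming. For $f\in\cB_{Y_1^*}$ the function $z\mapsto f(\mathbf 1_{[0,z)})$ is bounded by $1$ and has variation at most $1$ on $Z$. By Helly's selection theorem $\cB_{Y_1^*}$ is weak$^*$ sequentially compact, so $Y_1$ has the block property. If $\bb>\omega_1$, Lemmas \ref{union} and \ref{key} would make $Y_1$ separable. Thus $\bb=\omega_1$.

Separable spaces have the generation property by \cite{BRV}. Conversely, let $X\ne\{0\}$ have it, and write $X=Y\times\R$ up to isomorphism. By Lemma \ref{toset}, applied with the sets $S_p$, every gauge on $Y$ is uniformly generated. Since $\bb=\omega_1$, Lemma \ref{sparse} shows that $Y$ has no uncountable sparse system. By Lemmas \ref{norming}, \ref{blocks} and \ref{key}, $Y$ is separable, and so is $X$.

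\medskip
(ii) We use standard facts on iterated forcing (cf.\ \cite{J}) and the following two results.
\begin{itemize}
\item Under the continuum hypothesis there is an uncountable scattered compact space $K$ of weight $\omega_1$ all of whose finite powers are hereditarily separable (Kunen, see \cite{N}).
\item If $K$ is a scattered compact space with hereditarily separable finite powers, then $C(K)^*=\ell_1(K)$ and $C(K)$ is hereditarily Lindel\"of in the weak topology. The first assertion is from \cite{R}. The second is in \cite{Z} for the pointwise topology, which agrees with the weak one on bounded sets by the first.
\end{itemize}

Start with a model $V$ of the continuum hypothesis and Kunen's space $K\in V$. Let $V[G]$ be the extension by the finite support iteration of Hechler forcing of ordinal length $\omega_2\cdot\omega_1$, with intermediate models $V[G_\gamma]$. The iteration has Knaster's property: among uncountably many conditions, uncountably many are pairwise compatible. Every countable sequence of reals or of elements of $V$ lies in an intermediate model. So the Hechler reals added at $\omega_1$ cofinal stages form an unbounded family, and $\bb=\omega_1$ in $V[G]$. If $\gamma$ has cofinality $\omega_2$, then every family of $\omega_1$ reals in $V[G_\gamma]$ appears at an earlier stage and is dominated by the next Hechler real. Hence $\bb>\omega_1$ in $V[G_\gamma]$. Such $\gamma$ are cofinal in $\omega_2\cdot\omega_1$.

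In each extension give $K$ the topology generated by its old clopen sets. It remains scattered. Every old clopen set remains compact, by induction on its Cantor--Bendixson height. Indeed, refine a given open cover by old clopen sets and use finitely many of them to cover the finite top level; what is left is an old clopen set of smaller height. Thus $K$ remains compact, has no new clopen sets, and $\dens C(K)=\omega_1$.

Each $K^n$ also remains hereditarily separable. Otherwise some condition forces that there are points $z_\alpha$ and old open sets $U_\alpha\ni z_\alpha$, $\alpha<\omega_1$, with $z_\beta\notin U_\alpha$ for $\beta<\alpha$. For each $\alpha$ choose a stronger condition deciding $(z_\alpha,U_\alpha)$. Uncountably many of these conditions are pairwise compatible. The values which they decide form a sequence of the same kind in $V$, which is impossible.

Now let $p$ be a gauge on $C(K)$ in $V[G]$. By Lemma \ref{togauge} it suffices to show that $p$ is uniformly generated. The set $\{p_k>1\}$ is the union of the half-spaces $\{\mu>1\}$ over all $\mu\in\ell_1(K)$ with $\mu\le p_k$. Countably many of them cover it. By homogeneity, $p_k=\sup_n\mu_{k,n}(\cdot)^+$ for some $\mu_{k,n}\in\ell_1(K)$. This double sequence belongs to a model $V':=V[G_\gamma]$ with $\gamma$ of cofinality $\omega_2$. In $V'$ the same formula defines a gauge, whose cone is $T(p)\cap V'$. Lemma \ref{union}, applied in $V'$, gives a $p$-uniform set $D$ whose positive multiples are dense in $T(p)\cap V'$.

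It remains to prove that $T(p)\cap V'$ is dense in $T(p)$. Let $E$ be the set of continuous functions on $K$ with finitely many values, all rational. It is the same in all our models and is dense in $C(K)$ in each of them. Fix $v\in T(p)$, a rational $\varepsilon>0$ and $e\in E$ with $\|e-v\|<\varepsilon$. Consider the tree of finite sequences $(e_i,k_i)_{0\le i\le n}$ in $E\times\N$ such that
$$e_0=e,\qquad\|e_{i+1}-e_i\|<2^{1-i}\varepsilon,\qquad p_{k_i}(e_i)<2^{1-i}\varepsilon.$$
This tree belongs to $V'$. It has an infinite branch in $V[G]$: take $\|e_i-v\|<2^{-i}\varepsilon$ and $k_i$ large. By absoluteness of well-foundedness it has an infinite branch in $V'$. Along that branch the functions $e_i$ converge to an element of $T(p)\cap V'$ which is within $5\varepsilon$ of $v$. Hence $D$ generates $T(p)$ in $V[G]$.
\end{proof}

\begin{corol}
Each of the following statements is independent of ZFC, and even of ZFC together with $\bb=\omega_1$:
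\begin{enumerate}[(a)]
\item a Banach space has the generation property if and only if it is separable;
\item a Banach space has the generation property if and only if its density is less than $\bb$.
\end{enumerate}
\end{corol}

\section{Lagrange multiplier rule}

We return to ZFC. Let $S$ be a closed subset of a Banach space $X$ and let $\varphi:X\to\R\cup\{+\infty\}$ be lower semicontinuous. Let $\bar x$ be a solution of
\begin{equation}\label{P}
\varphi(x)\to\min\quad\text{subject to } x\in S,
\end{equation}
where solutions are understood to have finite value. Put $R:=\mathrm{epi}\,\varphi$ and $\bar z:=(\bar x,\varphi(\bar x))$. A \emph{tangent pair} $(D_S,D_R)$ consists of nonempty uniform tangent sets to $S$ at $\bar x$ and to $R$ at $\bar z$.

We begin with a technical lemma. It comes from Ekeland's principle \cite{E} in the same way as the approximate extremal principle (cf.\ \cite{M}). What matters here is that one sequence serves all tangent pairs.

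\begin{lem}\label{seq}
There are unit functionals $\zeta_k\in(X\times\R)^*$ such that for every tangent pair
$$\limsup_{k\to\infty}\ \sup\{\zeta_k(z):\ z\in D_S\times[-1,0]-D_R\}\le0.$$
\end{lem}

\begin{proof}
Put $A:=S\times(-\infty,\varphi(\bar x)]$ and let $p$ and $q$ be the gauges \eqref{pk} of $A$ and $R$ at $\bar z$. Fix $k$ and let $\tau:=(2k)^{-2}$. The function $\Phi(a,b):=\|a-b-(0,\tau)\|$ is positive on $A\times R$ by optimality, and $\Phi(\bar z,\bar z)=\tau$. Ekeland's principle gives $(a,b)\in A\times R$ with $\|a-\bar z\|+\|b-\bar z\|\le\frac1{2k}$ and
$$\Phi(a,b)\le\Phi(a',b')+\tfrac1{2k}(\|a'-a\|+\|b'-b\|)\quad\text{for all }(a',b')\in A\times R.$$
For $v,w\in X\times\R$ and small $t>0$ we have $d_A(a+tv)\le tp_k(v)$ and $d_R(b+tw)\le tq_k(w)$. Take $a'$ and $b'$ almost nearest to $a+tv$ and $b+tw$, divide by $t$ and let $t\to0$. We obtain
$$-P(v,w)\le\sigma(v-w),\qquad P(v,w):=2p_k(v)+2q_k(w)+(\|v\|+\|w\|)/k,$$
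where $\sigma$ is the directional derivative of the norm at $a-b-(0,\tau)\ne0$.

By the Hahn--Banach sandwich theorem some linear $\ell$ satisfies $-P(v,w)\le\ell(v,w)\le\sigma(v-w)$. It vanishes when $v=w$, so $\ell(v,w)=-\zeta_k(v-w)$ for a linear $\zeta_k$. Then $-\zeta_k\le\sigma$, that is, $-\zeta_k$ is a subgradient of the norm at a nonzero point. Thus $\|\zeta_k\|=1$ and $\zeta_k(v-w)\le P(v,w)$. Since $D_S\times[-1,0]$ is a uniform tangent set to $A$ at $\bar z$, Lemma \ref{togauge} completes the proof.
\end{proof}

The following notions are those used in \cite{KR17} and \cite{BRV}.

\begin{definition}
A tangent pair is quasisolid if the closed convex hull of $D_S\times[-1,0]-D_R$ has nonempty interior in its closed affine hull. A multiplier for sets $D_S\subset X$ and $D_R\subset X\times\R$ is a nonzero pair $(\xi,\eta)\in X^*\times\{0,1\}$ such that
$$\langle\xi,v\rangle\le0\ \text{ for } v\in D_S,\qquad\langle\xi,w\rangle+\eta s\ge0\ \text{ for }(w,s)\in D_R.$$
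A multiplier for $\hat T_S(\bar x)$ and $\hat T_R(\bar z)$ is called a Clarke multiplier.
\end{definition}

Theorem 3.4 of \cite{BRV} says that every quasisolid tangent pair has a multiplier. If the pair generates the two Clarke cones, this is a Clarke multiplier. The first part of the next theorem dispenses with generating pairs. The second part shows that their absence can nevertheless affect the conclusion of the rule.

\begin{thm}
\begin{enumerate}[(i)]
\item Let $X$ be any Banach space and let $\bar x$ solve \eqref{P}. Assume that every pair of compact subsets of $\hat T_S(\bar x)$ and $\hat T_R(\bar z)$ is contained, componentwise, in a quasisolid tangent pair. Then there is a Clarke multiplier.
\item Let $X$ have a fundamental biorthogonal system. Then $\dens X<\bb$ if and only if the following holds for every problem \eqref{P} in $X$ and every solution $\bar x$: if each tangent pair has a multiplier, then there is a Clarke multiplier.
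\end{enumerate}
\end{thm}

The assumption in (i) holds if some quasisolid tangent pair contains the origins and generates the two cones. Indeed, adding compact subsets of the cones then preserves both uniformity and the closed affine hull.

\begin{proof}
(i) Suppose that there is no Clarke multiplier. Then no nonzero functional is nonpositive on the convex cone
$$\mathcal K:=\hat T_S(\bar x)\times(-\infty,0]-\hat T_R(\bar z),$$
so $\mathcal K$ is dense. Every weak$^*$ cluster point of the sequence $(\zeta_k)$ from Lemma \ref{seq} is nonpositive on $\mathcal K$. Hence $\zeta_k\to0$ weak$^*$.

Choose $z_k=(v_k,s_k)-w_k$ with $v_k\in\hat T_S(\bar x)$, $s_k\le0$, $w_k\in\hat T_R(\bar z)$, $\|z_k\|\le1$ and $\zeta_k(z_k)>1/2$. Take $c_k>0$ with $c_k(\|v_k\|+|s_k|+\|w_k\|)\le1/k$. The compact sets $\{0\}\cup\{c_kv_k:k\in\N\}$ and $\{0\}\cup\{c_kw_k:k\in\N\}$ lie in a quasisolid tangent pair $(D_S,D_R)$. The closed convex hull $C$ of $D_S\times[-1,0]-D_R$ contains $0$ and all $c_kz_k$. So its closed affine hull is a linear subspace containing all $z_k$. By quasisolidity there are $z\in C$ and $\rho>0$ with $z+\rho z_k\in C$ for all $k$. Then
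$$\liminf_{k\to\infty}\ \sup_C\zeta_k\ge\liminf_{k\to\infty}\zeta_k(z+\rho z_k)\ge\rho/2,$$
which contradicts Lemma \ref{seq}.

(ii) If $\dens X<\bb$, Theorem \ref{main} provides a tangent pair generating both cones. Its multiplier is a Clarke multiplier.

Let $\dens X\ge\bb$. Removing one pair from the fundamental system, we write $X=Y\times\R$, where the remaining pairs form a fundamental biorthogonal system in $Y$. Choose in it two disjoint subsystems: $(y_\alpha,f_\alpha)_{\alpha\in\Gamma}$ with $|\Gamma|=\bb$ and $\|f_\alpha\|=1$, and $(e_n,g_n)_{n\in\N}$ with $\|e_n\|=1$. Let $p$ be the gauge \eqref{semi}. All vectors of the system lie in the closed subspace $T(p)$, so $T(p)=Y$. Let $F$ be the function from Lemma \ref{toset}, with $u$ a multiple of some $y_\alpha$. Put $e:=\sum_n2^{-n}e_n$ and
$$S:=\{(y,F(y)):\ |g_n(y)|\le4^{-n}\text{ for all }n\},$$
$$\varphi(ce,s):=c\ \text{ for } c,s\in\R,\qquad\varphi:=+\infty\ \text{ off the plane }\R e\times\R.$$
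Since $g_n(ce)=2^{-n}c$, this plane meets $S$ only at the origin. So $\bar x=0$ solves \eqref{P}. The epigraph $R$ is a closed convex cone, hence $\hat T_R(0)=R$.

Let $v$ be a finite linear combination of vectors of the system in $Y$. Only finitely many $g_n(v)$ are nonzero. So $y+tv$ satisfies all the inequalities defining $S$ whenever $y$ does and $\|y\|$ and $t$ are small. By \eqref{Fsym}, $(v,0)\in\hat T_S(0)$. Since the Clarke cone is closed, it contains $Y\times\{0\}$. A Clarke multiplier would therefore satisfy $\xi=0$ on $Y\times\{0\}$ and $s\langle\xi,(0,1)\rangle+\eta c\ge0$ for all real $c$ and $s$. This forces $(\xi,\eta)=(0,0)$, so there is no Clarke multiplier.

Finally, let $(D_S,D_R)$ be any tangent pair. The set $S$ contains all the points $(u_k,F(u_k))$. By Lemma \ref{toset}(a), $D_S=D\times\{0\}$ with $D$ a $p$-uniform set. By the proof of Lemma \ref{sparse}, some $f_\alpha$ vanishes on $D$. Also $f_\alpha(e)=0$ and $D_R\subset R$. Thus $\xi(y,s):=f_\alpha(y)$ and $\eta:=0$ form a multiplier for $(D_S,D_R)$.
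\end{proof}

\end{document}
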